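\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\obj}[1]{^{(#1)}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\zb}{\mathbf{z}}
\DeclareMathOperator{\best}{best}
\newcommand{\alg}{\textnormal{\texttt{MOL-TS}}}

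\title{Thompson Sampling for Multi-Objective Linear Bandits:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\widetilde O(d^{3/2}\sqrt T)$ effective Pareto regret bound that Park, Ann and Oh state for their algorithm \alg. As printed, the theorem is false. Because the arm is drawn uniformly from the empirical front, the regret with $K$ arms can be $\Omega(\sqrt{KT})$, already with two objectives in dimension two. We give a short proof of their inequality, with its constants and without its additive term, under either of two repairs. The first chooses the scalarization weight before sampling, as the original argument implicitly requires. The second keeps the uniform draw and uses $O(\log(KL))$ samples for each of the $L$ objectives. For the unchanged algorithm, the same proof gives the bound with an extra factor $\sqrt K$, which is necessary up to logarithms. The proof freezes the weight and compares the played arm with the winner of a second, unplayed draw.
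\end{abstract}

\section{Introduction}

In a multi-objective bandit each arm returns a vector of rewards, and regret is measured by the distance of the played arms from the Pareto front~\citep{drugan,lu}. \citet{park} introduced a stricter measure, the effective Pareto regret $EPR(T)$, together with a Thompson Sampling (TS) algorithm, \alg, for the linear contextual setting. With $L$ objectives, $p=0.15$, and
\[
M_0=\left\lceil 1-\frac{\log L}{\log(1-p)}\right\rceil,
\]
their main theorem~\citep[Section~5.4]{park} asserts that $M=M_0$ samples per objective give
\begin{equation}\label{eq:claimed}
\EE[EPR(T)]\le\left(1+\frac{2}{p-\delta/T}\right)
\left(1+\sqrt{2d\log\frac{2LMdT}{\delta}}\right)c_{1,T}(\delta)\,\Gamma_T
+2\delta\Delta_{\max}.
\end{equation}
Here $\Gamma_T=\sqrt{2Td\log(1+T/\lambda)}$, the radius $c_{1,T}(\delta)$ is given in~\eqref{eq:radius}, and $\Delta_{\max}$ bounds the gaps. Their proof combines a scalarization theorem, derived from Gordan's alternative, with a division of the arms into saturated and unsaturated ones.

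Our aim is a simpler proof of~\eqref{eq:claimed}. For the algorithm exactly as printed, no proof can exist: the argument in~\citep{park} treats a weight vector as fixed although it is computed from the samples, and the conclusion fails. We therefore prove~\eqref{eq:claimed} for two minimally repaired algorithms and determine what remains true for the original one.

The results are the following.
\begin{itemize}
\item \textbf{A short proof.} If the weight is chosen before sampling, then~\eqref{eq:claimed} holds with the original number of samples and the original variance. If the uniform draw is kept, it holds once $M$ is also at least $13\log(K^2L)$, where $K$ is the number of arms (Corollary~\ref{cor:main}). Both statements come from one chain of four inequalities, displayed in~\eqref{eq:chain}. No saturated arms and no concentration event for the samples are needed.
\item \textbf{The unchanged algorithm.} The same chain shows that the printed algorithm obeys the bound up to a factor $\sqrt K$ (Theorem~\ref{thm:upper}).
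\item \textbf{A counterexample.} The printed algorithm can have regret $\Omega(\sqrt{KT})$ for $K$ as large as $T/\log^3T$, which contradicts~\eqref{eq:claimed} (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related works}

Pareto regret goes back to \citet{drugan}. \citet{lu} analyzed a UCB algorithm that draws uniformly from an estimated front. That draw is harmless for UCB, where all arms are optimistic at once. \citet{paria} ran TS with an independently drawn scalarization, and our first repair is this known scheme. More recently, \citet{elahi} gave a Bayesian analysis of TS for Pareto regret in which the size of the Pareto set enters. We know of no proof of~\eqref{eq:claimed} other than the argument in~\citep{park}, and of no earlier counterexample.

For a single objective, \citet{agrawal} introduced saturated arms. \citet{abeille} replaced them by conditioning on an optimistic sample and using the gradient of the optimal value, and \citet{janz} turned this approach into a general theorem. \citet{perneczky} control non-optimistic rounds with the Gaussian Poincar\'e inequality. Taking the best of several samples appears in~\citep{jia,oh}, and a union bound that makes all actions optimistic, as in our second repair, appears in~\citep{tiapkin}.

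Two works are closest to our proof. \citet[Lemma~6]{russo}, building on~\citep{abeille}, bounds regret through an imagined second sample. \citet{kitamura} modify the perturbation so that it is optimistic in expectation, and then use second moments in place of truncation. We borrow these devices. What we add is to draw the second sample after freezing a weight that may depend on the first, and to use optimism in \emph{conditional} expectation. The latter needs no change to the perturbation and is what removes the additive term.

\section{Preliminaries}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\|x\|_V=\sqrt{x^\top Vx}$, and $\Scal^n$ for the probability simplex in $\RR^n$. Bold letters are vectors in $\RR^L$ with coordinates $u\obj\ell$, and inequalities between them are coordinatewise. The letter $\eta$ denotes a standard normal variable and $\Phi$ its distribution function. Throughout, $p=0.15<\PP(\eta\ge1)$.

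\subsection{Problem settings}
The model is that of~\citep{park}. There is a set $\Acal$ of $K$ arms, and there are unknown parameters $\theta_*\obj1,\dots,\theta_*\obj L\in\RR^d$. At the start of round $t$ an adversary reveals contexts $x_{t,a}\in\RR^d$. The mean vector $\mub_{t,a}$ has coordinates $x_{t,a}^\top\theta_*\obj\ell$. The agent plays $a_t$ and observes $r_t\obj\ell=\mu_{t,a_t}\obj\ell+\xi_t\obj\ell$ for each $\ell\in[L]$.

\subsection{Effective Pareto optimality}

\begin{definition}[Effective Pareto front]
For a family $\nub=(\nub_a)_{a\in\Acal}$ in $\RR^L$, the front $\Ccal(\nub)$ consists of the arms $a$ for which no convex combination $\ub$ of the family satisfies $\ub\ge\nub_a$ and $\ub\ne\nub_a$.
\end{definition}

As in~\citep[Section~3.4]{park}, arms with equal vectors do not exclude each other from the front.

\begin{definition}[Gaps and regrets]
The Pareto gap and the effective Pareto gap are
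\[
\Delta^{PR}_{t,a}=\max_{b\in\Acal}\min_{\ell\in[L]}\bigl(\mu_{t,b}\obj\ell-\mu_{t,a}\obj\ell\bigr),
\qquad
\Delta^{EPR}_{t,a}=\max_{\beta\in\Scal^K}\min_{\ell\in[L]}
\Bigl(\sum_{b\in\Acal}\beta_b\mu_{t,b}\obj\ell-\mu_{t,a}\obj\ell\Bigr).
\]
The regrets are $PR(T)=\sum_{t\le T}\Delta^{PR}_{t,a_t}$ and $EPR(T)=\sum_{t\le T}\Delta^{EPR}_{t,a_t}$.
\end{definition}

Clearly $0\le\Delta^{PR}_{t,a}\le\Delta^{EPR}_{t,a}$. For $\wb\in\Scal^L$, let $\best(\wb,\nub)$ be an arm maximizing $\wb^\top\nub_a$. Ties are broken in favor of the largest coordinate sum, and remaining ties uniformly at random. We need the following classical fact, whose short proof is in Appendix~\ref{app:scalar}.

\begin{lemma}[Scalarization]\label{lem:scalar}
(i) Each arm of $\Ccal(\nub)$ maximizes $a\mapsto\wb^\top\nub_a$ for some $\wb\in\Scal^L$. (ii) For each $\wb\in\Scal^L$, the arm $\best(\wb,\nub)$ lies in $\Ccal(\nub)$.
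\end{lemma}

\section{Algorithm: \texttt{MOL-TS}}

Fix $\delta\in(0,1)$ and $\lambda\ge1$.\footnote{The condition $\lambda\ge1$ enters~\citep{park} through its Appendix~C. Some lower bound is needed. Take $T=L=d=1$, $\delta=0.1$, $\theta_*=1$ and contexts $\pm1$. The expected regret is $1$, while the right side of~\eqref{eq:claimed} tends to $0.4$ as $R=\sqrt\lambda\to0$.}
In round $t$ the algorithm computes
\[
V_t=\lambda I_d+\sum_{\tau<t}x_{\tau,a_\tau}x_{\tau,a_\tau}^\top,
\qquad
\hat\theta_t\obj\ell=V_t^{-1}\sum_{\tau<t}x_{\tau,a_\tau}r_\tau\obj\ell,
\]
and, with $R$ the noise level of Assumption~\ref{as:noise}, the radius
\begin{equation}\label{eq:radius}
c_{1,t}(\delta)=R\sqrt{d\log\frac{1+(t-1)/(\lambda d)}{\delta/L}}+\sqrt\lambda .
\end{equation}
It draws fresh independent vectors $g_m\obj\ell\sim\mathcal N(0,I_d)$ for $m\in[M]$ and $\ell\in[L]$, and sets
\[
\tilde\theta_{t,m}\obj\ell=\hat\theta_t\obj\ell+c_{1,t}(\delta)V_t^{-1/2}g_m\obj\ell,
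\qquad
\tilde\mu_{t,a}\obj\ell=\max_{m\in[M]}x_{t,a}^\top\tilde\theta_{t,m}\obj\ell .
\]
It then plays an arm of the empirical front $\Ccal(\tilde\mub_t)$. We distinguish two ways of picking it.
\begin{itemize}
\item[(U)] \emph{Uniform rule.} Draw $a_t$ uniformly from $\Ccal(\tilde\mub_t)$. This is the rule printed in~\citep{park}.
\item[(W)] \emph{Weight-first rule.} Choose $\wb_t\in\Scal^L$ before sampling, and play $a_t=\best(\wb_t,\tilde\mub_t)$. The weight may be random and may depend on the history and the current contexts.
\end{itemize}
The two rules coincide when $L=1$.

\section{Regret analysis}

\subsection{Assumptions}
We make the same two assumptions as~\citep{park}.

\begin{assumption}[Boundedness]\label{as:bound}
All contexts $x_{t,a}$ and parameters $\theta_*\obj\ell$ have Euclidean norm at most $1$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
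Given the contexts played up to round $t$ and the rewards observed before round $t$, each $\xi_t\obj\ell$ is centered and $R$-sub-Gaussian.
\end{assumption}

Let $\PP_t$ and $\EE_t$ condition on everything that precedes the samples of round $t$. This includes the current contexts and, under (W), the weight $\wb_t$. When the round is fixed we drop $t$ from $x_{t,a}$, $\mub_{t,a}$ and $\tilde\mub_{t,a}$, and write
\[
c=c_{1,t}(\delta),\qquad s_a=\|x_a\|_{V_t^{-1}},\qquad G=\max_{\ell,m}\|g_m\obj\ell\|.
\]
We use a confidence event that is wider by a factor $\sqrt2$ than the one in~\citep{park}:
\[
\hat\Ecal_t=\bigl\{\|\hat\theta_t\obj\ell-\theta_*\obj\ell\|_{V_t}\le\sqrt2\,c\ \text{ for all }\ell\in[L]\bigr\}.
\]
On $\hat\Ecal_t$, the Cauchy--Schwarz inequality gives, for all $a$ and $\ell$,
\begin{equation}\label{eq:dev}
|\mu_a\obj\ell-x_a^\top\hat\theta_t\obj\ell|\le\sqrt2\,c\,s_a,
\qquad
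|\tilde\mu_a\obj\ell-x_a^\top\hat\theta_t\obj\ell|\le c\,G\,s_a .
\end{equation}

\subsection{The challenge: a weight that depends on the samples}

Under either rule, $a_t$ maximizes $\wb_t^\top\tilde\mub_a$ for some $\wb_t\in\Scal^L$. Under (U) such a weight exists by Lemma~\ref{lem:scalar}(i), and we take the one of least Euclidean norm. Let $a_*$ maximize $\wb_t^\top\mub_a$. A minimum over objectives is at most a weighted average, so, as observed in~\citep{park},
\begin{equation}\label{eq:reduce}
\Delta^{EPR}_{t,a_t}\le\wb_t^\top(\mub_{a_*}-\mub_{a_t}).
\end{equation}

Under (U), both $\wb_t$ and $a_*$ depend on the samples. \citet{park} note that they are random. However, their Appendix~B.2 applies to $a_*$ an optimism probability that was proved for a fixed arm. It also moves the least width of an unsaturated arm, which depends on $\wb_t$, outside an expectation over the samples. These two steps are valid under (W). Section~\ref{sec:lower} shows that under (U) the conclusion itself is false.

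\subsection{Why does a second draw help?}

We first record what optimistic sampling gives for an arm that really is fixed.

\begin{lemma}[Optimism in conditional expectation]\label{lem:opt}
Let $M\ge M_0$, suppose that $\hat\Ecal_t$ holds, and fix an arm $a$. There is an event $\Ocal_a$, determined by the samples, with
\[
\PP_t(\Ocal_a)\ge p\qquad\text{and}\qquad\EE_t[\tilde\mub_a\mid\Ocal_a]\ge\mub_a .
\]
\end{lemma}

To apply this to $a_*$, we draw an independent second set of samples, used only in the analysis. Let $\tilde\mub'$ and $G'$ be the resulting copies of $\tilde\mub$ and $G$, and put
\[
a'=\best(\wb_t,\tilde\mub').
\]
Let $\EE'$ average over the second draw and its tie-breaking, with the history, the first draw and $a_t$ held fixed. Under $\EE'$ the weight $\wb_t$ and the arm $a_*$ are constants, whichever rule produced them. Finally, let $\chi$ be the indicator that the first draw underestimates something, that is, $\tilde\mu_a\obj\ell<\mu_a\obj\ell$ for some $a$ and $\ell$.

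\begin{lemma}[One-round bound]\label{lem:round}
Let $M\ge M_0$. Under either rule, on $\hat\Ecal_t$,
\[
\Delta^{EPR}_{t,a_t}\le c\,(\sqrt2+G)\,s_{a_t}+\frac{c\,\chi}{p}\,\EE'\bigl[(G+G')\,s_{a'}\bigr].
\]
\end{lemma}

The rule now matters only when we compare $a'$ with $a_t$. Under (W) the two arms have the same law. Under (U) we know only that $a'$ lies on a copy of the empirical front.

\subsection{Worst-case regret bound}

\begin{theorem}[Effective Pareto regret of \alg]\label{thm:upper}
Let Assumptions~\ref{as:bound} and~\ref{as:noise} hold, let $M\ge M_0$, and put $\gamma=\sqrt{2d\log(eLMd)}$. Then
\[
\EE[EPR(T)]\le\left(1+\frac{2\kappa}{p}\right)(1+\gamma)\,c_{1,T}(\delta)\,\Gamma_T,
\]
where one may take
\begin{itemize}
\item[(a)] $\kappa=1$ under rule (W);
\item[(b)] $\kappa=1$ under rule (U), if also $M\ge13\log(K^2L)$;
\item[(c)] $\kappa=\sqrt K$ under rule (U) in general.
\end{itemize}
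\end{theorem}

\begin{corollary}[The bound of Park, Ann and Oh]\label{cor:main}
Let $\delta/T<p$, as~\eqref{eq:claimed} requires. In cases (a) and (b), both $\EE[EPR(T)]$ and $\EE[PR(T)]$ are at most the right side of~\eqref{eq:claimed}, even with the term $2\delta\Delta_{\max}$ deleted.
\end{corollary}

\paragraph{Discussions of Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}.}
The corollary is immediate from the theorem, since $2T/\delta>2/p>e$ and $PR(T)\le EPR(T)$. Case (a) uses the original parameters and does not involve $K$. In case (b), $K$ enters only through $\log M$. Case (c) covers the printed algorithm, which thus keeps the rate $\widetilde O(d^{3/2}\sqrt T)$ when $K$ is constant. Lemmas~\ref{lem:opt} and~\ref{lem:round} and the theorem are proved in Appendix~\ref{app:upper}. The only bandit results we quote are the confidence ellipsoid and the elliptical potential lemma of \citet{abbasi}.

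\section{A counterexample for the uniform rule}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$ be even and let $K$ be odd with $3\le K\le T/\log^3T$. There is a $K$-armed instance with $d=L=2$, $R=1$ and contexts fixed in advance, satisfying Assumptions~\ref{as:bound} and~\ref{as:noise}, on which \alg{} with rule (U), $\lambda=1$, any $\delta\in[1/T,1)$ and any $M\in[T]$ has
\[
\EE[EPR(T)]\ge\EE[PR(T)]\ge\frac{3^{-M}}{120}\sqrt{KT}.
\]
\end{theorem}

The instance has three kinds of arms. A large group of well-estimated optimal arms is almost always on the empirical front. It crowds out a single uncertain arm, which is therefore rarely played even when it is evaluated optimistically. Whenever the uncertain arm is sufficiently underestimated, a second large group, which it truly dominates, enters the front and is played with constant probability. The proof is in Appendix~\ref{app:lower}.

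For $L=2$ we have $M_0=6$. Take $\delta=1/T$ and the largest admissible $K$. The regret is then $\Omega(T/\log^{3/2}T)$, whereas the right side of~\eqref{eq:claimed} is $O(\sqrt T\log^{3/2}T)$, even if $\Delta_{\max}$ is read as the bound $2T$ on the total regret. So the printed theorem and its corollary on Pareto regret both fail. Theorem~\ref{thm:lower} also shows that the factor $\sqrt K$ in case (c) is necessary up to logarithms. Likewise, on these instances~\eqref{eq:claimed} forces $M\ge\frac12\log_3K-O(\log\log T)$, so the order $\log K$ in case (b) cannot be lowered in general.

\section{Discussions}

A second draw with a frozen weight reduces the analysis of \alg{} to a comparison of the widths of two arms. This comparison costs nothing when the weight is chosen first, and it costs $\sqrt K$ when the arm is drawn uniformly with $M_0$ samples. Our counterexample is a worst-case construction with many arms and repeated contexts, both of which the model allows. It does not conflict with the experiments in~\citep{park}. We have not determined the regret of the uniform rule when the contexts are required to be well separated.

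\appendix

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

(i) If $a\in\Ccal(\nub)$, the convex hull of the family is disjoint from the convex set $\nub_a+(0,\infty)^L$. A separating hyperplane gives $\wb\ne0$ with $\wb^\top\nub_b\le\wb^\top(\nub_a+\zb)$ for all arms $b$ and all $\zb\in(0,\infty)^L$. Taking $b=a$ shows $\wb\ge0$. Now let $\zb\to0$ and normalize $\wb$.

(ii) Let $a=\best(\wb,\nub)$. A convex combination $\ub\ge\nub_a$ can put mass only on maximizers of $\wb^\top\nub_b$. By the tie-breaking rule, its coordinate sum is at most that of $\nub_a$. Hence $\ub=\nub_a$. \qed

\section{Analysis of \texttt{MOL-TS}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:opt}}

If $x_a=0$, take the sure event. Otherwise
\begin{equation}\label{eq:Y}
\tilde\mu_a\obj\ell=x_a^\top\hat\theta_t\obj\ell+c\,s_aY_\ell,
\qquad Y_\ell=\max_{m\in[M]}\frac{x_a^\top V_t^{-1/2}g_m\obj\ell}{s_a},
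\end{equation}
and the $LM$ ratios are independent standard normal variables. Let $\Ocal_a=\{Y_\ell\ge1\text{ for all }\ell\}$, the event also used in~\citep{park}. By a union bound and $M\ge M_0$,
\[
\PP_t(\Ocal_a)\ge1-L(1-p)^M\ge p.
\]
Given $\Ocal_a$, the first ratio in objective $\ell$ that is at least $1$ has the law of $\eta$ conditioned on $\eta\ge1$. Therefore
\[
\EE_t[Y_\ell\mid\Ocal_a]\ge\EE[\eta\mid\eta\ge1]
=\frac{e^{-1/2}}{\sqrt{2\pi}\,\Phi(-1)}=1.525\ldots>\sqrt2 .
\]
Combine this with~\eqref{eq:Y} and the first inequality in~\eqref{eq:dev}. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Apply Lemma~\ref{lem:opt} to the second draw and the arm $a_*$, and call the resulting event $\Ocal$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
\wb_t^\top\mub_{a_*}
&\le\EE'[\wb_t^\top\tilde\mub'_{a_*}\mid\Ocal]
&&\text{by Lemma~\ref{lem:opt},}\\
&\le\EE'[\wb_t^\top\tilde\mub'_{a'}\mid\Ocal]
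&&\text{as $a'$ wins the second draw,}\\
&\le\EE'[\wb_t^\top\tilde\mub_{a'}+c\,(G+G')s_{a'}\mid\Ocal]
&&\text{by~\eqref{eq:dev} for both draws,}\\
&\le\wb_t^\top\tilde\mub_{a_t}+\tfrac cp\,\EE'[(G+G')s_{a'}]
&&\text{as $a_t$ wins the first draw.}
\end{aligned}
\end{equation}
The last line also uses that $\Ocal$ has probability at least $p$. If $\chi=0$, the final term can be dropped, because then $\wb_t^\top\mub_{a_*}\le\wb_t^\top\tilde\mub_{a_*}\le\wb_t^\top\tilde\mub_{a_t}$. Finally, \eqref{eq:dev} gives $\wb_t^\top(\tilde\mub_{a_t}-\mub_{a_t})\le c(\sqrt2+G)s_{a_t}$. Substitute these bounds into~\eqref{eq:reduce}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Comparing the two arms.} We claim that, on $\hat\Ecal_t$,
\begin{equation}\label{eq:compare}
\EE_t[\chi\,s_{a'}^2]\le\kappa^2\,\EE_t[s_{a_t}^2].
\end{equation}
In case (a) this holds because $a'$ and $a_t$ have the same conditional law. Under (U), Lemma~\ref{lem:scalar}(ii) places $a'$ in $\Ccal(\tilde\mub')$. Under $\PP_t$ this set is independent of $\chi$ and has the law of $\Ccal(\tilde\mub)$, so
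\[
\EE_t[\chi\,s_{a'}^2]\le\EE_t[\chi]\;\EE_t\Bigl[\sum_{a\in\Ccal(\tilde\mub)}s_a^2\Bigr]
\le K\,\EE_t[\chi]\;\EE_t[s_{a_t}^2].
\]
This gives case (c). By~\eqref{eq:dev} and~\eqref{eq:Y}, an arm is underestimated in objective $\ell$ only if its variable $Y_\ell$ is below $\sqrt2$. Since $\Phi(\sqrt2)<0.922<e^{-1/13}$, in case (b) we have $\EE_t[\chi]\le KLe^{-M/13}\le1/K$. This proves~\eqref{eq:compare}.

\paragraph{Summing over rounds.} By Lemma~\ref{lem:routine}(i) below, $G$ and $G'$ have second moments at most $\gamma^2$. Lemma~\ref{lem:round}, the Cauchy--Schwarz inequality and~\eqref{eq:compare} give, on $\hat\Ecal_t$,
\[
\EE_t[\Delta^{EPR}_{t,a_t}]\le c_{1,T}(\delta)\Bigl(\sqrt2+\gamma+\frac{2\kappa\gamma}{p}\Bigr)\sqrt{\EE_t[s_{a_t}^2]} .
\]
By Jensen's inequality and Proposition~\ref{prop:abbasi}(ii), the expected sum over $t\le T$ of these square roots is at most $\Gamma_T$. Every gap is at most $2$, so by Lemma~\ref{lem:routine}(ii) the rounds in which $\hat\Ecal_t$ fails contribute at most $2\sqrt\lambda\,\Gamma_T\le2c_{1,T}(\delta)\Gamma_T$. Hence
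\[
\EE[EPR(T)]\le\Bigl(2+\sqrt2+\Bigl(1+\frac{2\kappa}{p}\Bigr)\gamma\Bigr)c_{1,T}(\delta)\,\Gamma_T .
\]
The theorem follows because $2+\sqrt2\le1+2\kappa/p$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The instance.} Write $K=2N+1$ and $\epsilon=\sqrt{N/(2T)}$, so that $\epsilon\le(\log T)^{-3/2}$. Let the noise be zero, and let
\[
\theta_*\obj1=(\tfrac12,\tfrac12),\qquad\theta_*\obj2=(-\tfrac12,\tfrac12).
\]
In the first $T/2$ rounds every arm has context $(1,0)$. In the remaining rounds the arms are as follows.
\[
\begin{array}{cccc}
\text{type}&\text{number of arms}&\text{context}&\text{mean vector}\\\hline
\mathsf A&N&(1,0)&(1/2,\,-1/2)\\
\mathsf B&N&(0,0)&(0,\,0)\\
\mathsf C&1&(0,\epsilon)&(\epsilon/2,\,\epsilon/2)
\end{array}
\]
Each arm of type $\mathsf B$ has Pareto gap $\epsilon/2$. Arms of one type share their evaluation. If a type is evaluated strictly above the other two in some objective, then all its arms lie on the empirical front, since a convex combination that matches it in that objective can use no other type.

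Fix $t>T/2$, and let $n_t$ count the plays of type $\mathsf C$ in rounds $T/2+1,\dots,t-1$. Then $V_t=\operatorname{diag}(v_1,v_2)$ with $v_1\ge T/2$ and $v_2=1+\epsilon^2n_t$. As there is no noise, the coordinates of the samples are
\begin{equation}\label{eq:coords}
\tilde\theta_{t,m}\obj\ell(i)=\Bigl(1-\frac1{v_i}\Bigr)\theta_*\obj\ell(i)+\frac{c\,g_m\obj\ell(i)}{\sqrt{v_i}},\qquad i=1,2,
\end{equation}
where $1\le c\le3\sqrt{\log T}$ for large $T$.

\paragraph{Type $\mathsf C$ is rarely played.} Let $\Gcal_t$ be the event that all $4M$ numbers $g_m\obj\ell(i)$ have absolute value at most $2\sqrt{\log T}$. Then $\PP_t(\Gcal_t^c)\le4M/T^2\le4/T$. On $\Gcal_t$, \eqref{eq:coords} gives
\[
\|\tilde\mub_{\mathsf A}-(\tfrac12,-\tfrac12)\|_\infty\le\frac1T+\frac{6\log T}{\sqrt{T/2}},
\qquad
\tilde\mub_{\mathsf B}=0,
\qquad
\|\tilde\mub_{\mathsf C}\|_\infty\le\epsilon\bigl(\tfrac12+6\log T\bigr).
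\]
Both bounds are below $1/4$ for large $T$. So on $\Gcal_t$, type $\mathsf A$ is strictly best in objective 1, and the front has at least $N$ arms. Type $\mathsf C$ is therefore played with probability at most $1/N+4/T\le2/N$ in each round of the second half. It follows that $\EE[n_t]\le T/N$, and Markov's inequality gives
\[
\PP(v_2\le2)\ge1-\epsilon^2T/N=\tfrac12 .
\]

\paragraph{Type $\mathsf B$ is often played.} Suppose $v_2\le2$, which is decided before the samples of round $t$ are drawn. Consider the event that $\Gcal_t$ holds and $g_m\obj2(2)\le-0.36$ for all $m$. Since $\Phi(-0.36)>0.359$, each of these $M$ coordinates lies in $[-2\sqrt{\log T},-0.36]$ with probability at least $1/3$ for large $T$. Independently, the other $3M$ coordinates all obey their bounds with probability at least $1/2$. The event thus has conditional probability at least $3^{-M}/2$.

On this event, \eqref{eq:coords} gives $\tilde\theta_{t,m}\obj2(2)\le1/4-0.36/\sqrt2<0$ for all $m$, so $\tilde\mu_{\mathsf C}\obj2<0$. Also $\tilde\mu_{\mathsf A}\obj2<-1/4$. Hence type $\mathsf B$ is strictly best in objective 2, and it is played with probability at least $N/K\ge1/3$. Summing over the last $T/2$ rounds,
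\[
\EE[PR(T)]\ge\frac T2\cdot\frac12\cdot\frac{3^{-M}}2\cdot\frac13\cdot\frac\epsilon2
=\frac{3^{-M}}{48}\sqrt{\frac{NT}{2}}
\ge\frac{3^{-M}}{120}\sqrt{KT},
\]
where the last step uses $N\ge K/3$ and $48\sqrt6<120$. \qed

\section{Additional technical tools}

Put $u_t=1+(t-1)/(\lambda d)$.

\begin{proposition}[{\citet[Theorem~2 and Lemmas~10 and~11]{abbasi}}]\label{prop:abbasi}
Let Assumptions~\ref{as:bound} and~\ref{as:noise} hold and let $\lambda\ge1$.
\begin{itemize}
\item[(i)] For each $t$, each $\ell$ and each $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\[
\|\hat\theta_t\obj\ell-\theta_*\obj\ell\|_{V_t}\le R\sqrt{d\log u_t+2\log(1/\delta')}+\sqrt\lambda .
\]
\item[(ii)] For every sequence of played arms, $\sum_{t\le T}\|x_{t,a_t}\|_{V_t^{-1}}^2\le2d\log(1+T/\lambda)$.
\end{itemize}
\end{proposition}

\begin{lemma}\label{lem:routine}
(i) $\EE_t[G^2]\le\gamma^2$. \ (ii) $\sum_{t\le T}\PP(\hat\Ecal_t^c)\le\sqrt\lambda\,\Gamma_T$.
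\end{lemma}

\begin{proof}
(i) The variable $G^2/d$ is at most the largest of $n=LMd$ squared standard normal variables. Since $\PP(\eta^2>y)\le e^{-y/2}$, its mean is at most $\int_0^\infty\min\{1,ne^{-y/2}\}\,dy=2\log(en)$.

(ii) With $\delta'=u_t^{-d/2}\delta/L$, the radius in Proposition~\ref{prop:abbasi}(i) is at most $\sqrt2\,c_{1,t}(\delta)$. A union bound over $\ell$ and Bernoulli's inequality give $\PP(\hat\Ecal_t^c)\le u_t^{-d/2}\le\sqrt{\lambda/(\lambda+t-1)}$. As $z\le2\log(1+z)$ on $[0,1]$, we have $\sum_{t\le T}(\lambda+t-1)^{-1}\le2\log(1+T/\lambda)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
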